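# Meta Learning Beyond the Convex Regime: Biphasic MAML Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex tasks, Model-Agnostic Meta-Learning (MAML) is known to find a global minimum when the inner step size is small enough to make the MAML loss locally convex. We determine, up to constant factors, what can be achieved beyond that regime. Let $T$ be the adaptation time. Suppose the tasks are $\mu$-strongly convex and $L$-smooth, with $\kappa$-Lipschitz Hessians and gradient variance at most $\sigma^2$. When $TL=O(1)$ and $\min\{L,T\kappa\sigma\}\gg\mu$, the smallest optimality gap that can be guaranteed with subexponentially many oracle queries is

$$\Theta\big(\min\{T^2L\sigma^2,\ T^4\kappa^2\sigma^4/\mu\}\big).$$

The biphasic algorithm BI-MAML of Xu, Chen and Karbasi, which runs joint training before MAML, reaches this gap at a linear rate. Either phase alone can be worse by a factor of order $L/\mu$. We also determine the optimal gap for long inner loops, where BI-MAML is again optimal. The main tool is a global approximate convexity inequality for the multi-step MAML loss.

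## 1 Introduction

Meta learning uses past tasks to prepare a learner for new ones. MAML [5] does this by learning an initialization for gradient descent. Given task losses $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$ and a distribution $p$ on the tasks, MAML with $N$ inner steps of size $\alpha$ minimizes

$$F(w)=\mathbb E_{i\sim p}F_i(w),\qquad F_i=f_i\circ G_i^N,\qquad G_i(w)=w-\alpha\nabla f_i(w).$$

The simpler alternative, joint training, minimizes $f=\mathbb E_{i\sim p}f_i$. We measure an initialization by $\operatorname{gap}(w)=F(w)-\inf F$. With $\mu,L,\kappa,\sigma$ as in the abstract, we write

$$T=N\alpha,\qquad \delta=T\kappa\sigma .$$

Strong convexity of the tasks does not make $F$ convex. For $N=1$, Finn et al. [6] proved convexity when the gradients are bounded and $\alpha$ is small. Xu, Chen and Karbasi [15] assumed bounded variance instead. They showed that for small $\alpha$ the loss $F$ has a unique critical point, to which its gradient flow, the MAML ODE, converges linearly. Both results need at least $\delta\lesssim\mu$, which fails for any fixed step size once $\mu$ is small.

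Less is known outside this regime. Fallah et al. [4] and Ji et al. [8] bound the time needed to reach a stationary point, but do not bound its gap. Wang et al. [14] bound the gap of stationary points by a representation error. Molybog and Lavaei [10] study spurious minima for control tasks. Other global guarantees rely on overparameterization [13] or replace $F$ by an average of Moreau envelopes [9].

Xu et al. also proposed BI-MAML, which first descends on $f$ and then on $F$. It outperformed MAML in their experiments, although their iteration bounds for the two methods have the same order. Comparisons between joint training and MAML appear in [3, 7]. To our knowledge, it was not known whether the first phase can improve the final solution, or how small a gap an efficient method can guarantee.

Our contributions are the following.

- We show that the MAML loss satisfies the strong convexity inequality globally, up to an error of order $T^2\kappa\|\nabla f_i\|^2$ in the gradient. Consequently, for $TL\le 1/4$, every critical point has gap $O(T^4\kappa^2\sigma^4/\mu)$.
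- We bound the gap of BI-MAML without any restriction on $\delta$. For $\min\{L,\delta\}\gg\mu$ we prove a matching lower bound against all randomized algorithms, even those that see derivatives of every order.
- We determine the worst-case gap of MAML from a cold start, and show that neither phase of BI-MAML can be dropped.
- We determine the optimal gap for long inner loops. It does not depend on $\kappa$.

For $TL\le 1/4$ and $\min\{L,\delta\}\gg\mu$, the results are as follows.

| Method | Worst-case gap, up to constants |
|---|---|
| Joint training only | $T^2\sigma^2\,L$ (tight when $\kappa\sigma\ge L^2$) |
| MAML from a cold start | $T^2\sigma^2\min\{L^2/\mu,\ \delta^2/\mu\}$ |
| BI-MAML | $T^2\sigma^2\min\{L,\ \delta^2/\mu\}$ |
| Best algorithm with $e^{o(d)}$ queries | $T^2\sigma^2\min\{L,\ \delta^2/\mu\}$ |

## 2 Preliminaries

Norms are Euclidean or operator norms, and $\mathbb E$ is the expectation over tasks. The positive constants $c,C$ may change from one occurrence to the next. They are absolute unless stated otherwise.

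**Gradient descent on convex functions.** If $h\ge0$ is $L$-smooth, then

$$\|\nabla h\|^2\le 2Lh,\quad\text{and hence }\sqrt h\text{ is }\sqrt{L/2}\text{-Lipschitz.}\tag{2.1}$$

Define the secant Hessian $H_i[w,w']=\int_0^1\nabla^2f_i(w+\tau(w'-w))\,d\tau$. Then

$$\begin{aligned}G_i(w')-G_i(w)&=(I-\alpha H_i[w,w'])(w'-w),\\ \nabla f_i(G_i(w))&=(I-\alpha H_i[w,G_i(w)])\nabla f_i(w).\end{aligned}\tag{2.2}$$

Under our assumptions these matrices have spectrum in $[1-\alpha L,1-\alpha\mu]\subset[1/2,1]$. So $G_i$ is nonexpansive, and gradient norms decrease along its orbits. We also use that $1-z\ge4^{-z}$ on $[0,1/2]$, and that matrices of norm at most one satisfy

$$\Big\|\prod_kP_k-\prod_kP'_k\Big\|\le\sum_k\|P_k-P_k'\|.\tag{2.3}$$

**Local oracles.** A query is a pair $(i,w)$. The answer is the germ of $f_i$ at $w$, which includes its value and all existing derivatives. One evaluation of $\nabla F$ costs $M(N+1)$ queries. Algorithms may be randomized and may know all the parameters.

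Fix $\mu,L,\kappa,\sigma,\alpha,N$. We call a level $\Delta>0$ *unattainable* if the following holds for every $n$ and every algorithm that makes at most $e^{n/16}$ queries. There are two equally likely tasks on $\mathbb R^{n+1}$, satisfying Assumptions 3.1–3.3, on which the output has gap at least $\Delta$ with probability at least $1-2e^{-n/16}$.

## 3 Main Results

### 3.1 MAML and BI-MAML

The MAML ODE is $\dot w=-\nabla F(w)$. MAML is its Euler discretization $w(t+\beta)=w(t)-\beta\nabla F(w(t))$.

Let $w_\circ$ be the minimizer of $f$, and let $D(w)=f(w)-f(w_\circ)$. The first phase of BI-MAML [15] descends on $f$. We end it at a point $\bar w$ with

$$D(\bar w)\le\sigma^2\min\{T^2L,\ 1/L\}.\tag{3.1}$$

It suffices that $\|\nabla f(\bar w)\|\le\varepsilon_0:=\sigma\sqrt{2\mu\min\{T^2L,1/L\}}$. Gradient descent achieves this in $O\big(\frac L\mu\log(e+\|\nabla f(w_{\rm init})\|/\varepsilon_0)\big)$ steps. The second phase runs MAML, or the MAML ODE, from $w(0)=\bar w$.

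### 3.2 Summary of Assumptions and Results

We use the task assumptions of [15]. Throughout, $\mu,L,\kappa,\sigma>0$, $N\ge1$ and $0<\alpha\le 1/(2L)$.

**Assumption 3.1.** Each $f_i$ is twice differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$.

**Assumption 3.2.** Each $\nabla^2f_i$ is $\kappa$-Lipschitz.

**Assumption 3.3.** For all $w$, $\mathbb E\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$.

**Theorem 3.4 (BI-MAML; proof in Appendix C).** *Let $TL\le K$. There are $c,C$ depending only on $K$ such that the second phase of BI-MAML, in continuous time or with $\beta\le c/(L+\delta)$, satisfies*

$$\operatorname{gap}(w(t))\le CT^2\sigma^2\min\Big\{L,\ \frac{\delta^2}{\mu}+Le^{-c\mu t}\Big\}.$$

*If $\delta^2\le c\mu L$, the same bound holds when $\nabla F$ is replaced by the Hessian-free direction $V(w)=\mathbb E\,\nabla f_i(G_i^{2N}(w))$.*

**Theorem 3.5 (Lower bound; proof in Appendix D).** *Let $\Lambda=\min\{L,\ 1/T,\ \delta^2/\mu\}$. If $\Lambda\ge C\mu$, then the level $cT^2\sigma^2\Lambda$ is unattainable.*

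For $TL\le K$ we have $\Lambda\asymp\min\{L,\delta^2/\mu\}$, so the two bounds match. If $\delta^2\ge\mu L$, the first phase already reaches the optimal order. Otherwise $\delta<L$, and $O\big(\frac L\mu\log(e\mu L/\delta^2)\big)$ further steps suffice in every dimension. Improving the guarantee by a sufficiently large constant factor takes exponentially many queries.

The direction $V$ is that of first-order MAML with $2N$ inner steps. Thus the optimal order can also be reached without any Hessian.

**Theorem 3.6 (Each phase alone; proof in Appendix E).** *Let $TL\le1/4$, and put $\Delta_{\rm cold}=T^2\sigma^2\min\{L,\delta\}^2/\mu$.*

*(a) Every critical point of $F$ has gap at most $C\Delta_{\rm cold}$.*

*(b) If $\min\{L,\delta\}\ge C\mu$, there are two tasks on $\mathbb R$ and a bounded interval with the following property. From any start outside the interval, the MAML ODE, and MAML with $\beta\le1/(L+\delta)$, have gap at least $c\Delta_{\rm cold}$ at all times.*

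*(c) If $L\ge2\mu$ and $\kappa\sigma\ge L^2$, there are two tasks on $\mathbb R$ with $\operatorname{gap}(w_\circ)\ge T^2L\sigma^2/128$.*

So MAML loses a factor of order $L/\mu$ to BI-MAML when $\delta\ge L$. Random initialization does not help, because the tasks can be translated so that the interval has arbitrarily small probability. Joint training loses the same factor when $\delta=C\mu$ and $T\le\mu/L^2$.

**Theorem 3.7 (Long inner loops; proof in Appendix F).** *Put $\Delta_{\rm long}=(1-\alpha\mu)^{2N}\sigma^2\min\{T,1/\mu\}$. The BI-MAML ODE has gap at most $C\Delta_{\rm long}$ throughout its second phase. If $L\ge C\mu$ and $TL\ge C\log(e+L/\delta)$, then $c\Delta_{\rm long}$ is unattainable.*

For quadratic tasks $F$ is a convex quadratic. Theorem 3.7 shows that at long horizons, a departure from quadratic that is exponentially small in $TL$ already produces the full worst-case gap.

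### 3.3 First Phase: Comparison with Joint Training

Pointwise, $F$ and $f$ differ at first order in $T$. Their optimality gaps, however, are comparable up to an error of second order. Put $r=(1-\alpha L)^N\ge4^{-TL}$ and $s(w)=(\mathbb E\|\nabla f_i(w)\|^2)^{1/2}$.

**Lemma 3.8 (Proof in Appendix A).** *For all $w$, we have $s(w)\le\sigma+\sqrt{2LD(w)}$ and*

$$\frac{r^2}2D(w)-\frac{8}{r^2}T^2L\sigma^2\le\operatorname{gap}(w)\le3D(w)+\frac8{r^2}T^2L\sigma^2 .$$

The proof does not use $\mu>0$ or $\kappa$. So for $TL=O(1)$, a point satisfying (3.1) has gap $O(T^2L\sigma^2)$ even for merely convex smooth tasks, provided $f$ has a minimizer. Over that class the gap of cold-start MAML is unbounded, as one sees by letting $\mu\to0$ in Theorem 3.6(b).

### 3.4 Second Phase: Approximate Convexity

The Hessian of $F_i$ contains a third-derivative term of order $T\kappa\|\nabla f_i\|$. This term is what restricts the arguments of [6, 15] to $\delta\lesssim\mu$. The next theorem shows that its effect does not accumulate along long segments.

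**Theorem 3.9 (Proof in Appendix B).** *Let $TL\le K$. There are $c,C$ depending only on $K$ such that for every task $i$ and all $w,w'\in\mathbb R^d$,*

$$F_i(w')\ge F_i(w)+\langle\nabla F_i(w),w'-w\rangle+c\mu\|w'-w\|^2-CT^2\kappa\rho^2\|w'-w\|,$$

*where $\rho=\max\{\|\nabla f_i(w)\|,\|\nabla f_i(w')\|\}$.*

The proof compares $\nabla F_i$ with $V_i=\nabla f_i\circ G_i^{2N}$. Charles and Konečný [2] observed that these coincide for quadratics, and related expansions and finite-difference approximations appear in [12, 4]. The new step is to show that $V_i$ is strongly monotone up to an error of the same order as $\nabla F_i-V_i$.

### 3.5 Lower Bound: Maximizing Curvature over a Flat Region

Write $w=(x,y)\in\mathbb R\times\mathbb R^n$, and let $e_x=(1,0)$.

**Lemma 3.10 (Proof in Appendix D).** *Let $h\ge0$ be convex and $\lambda'$-smooth with $\kappa'$-Lipschitz Hessian, and suppose $T\lambda'\le1$. For $v>0$ put $\ell=Tv$, and take the two equally likely tasks*

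$$f_\pm(w)=h(w\mp\ell e_x)\mp vx .$$

*With $\theta=\frac{N+1}{2N}\in(\frac12,1]$, every $w$ satisfies*

$$\big|F(w)+v\ell-h(w)+\theta\ell^2\partial_x^2h(w)\big|\le6T\lambda'h(w)+3T\lambda'^2\ell^2+\tfrac12\kappa'\ell^3 .$$

On a region where $h$ is nearly minimal, minimizing $F$ therefore amounts to maximizing the curvature $\partial_x^2h$. We construct a convex $h$ whose curvature on that region peaks in a hidden direction. Hiding a direction from a local oracle is a classical technique [11]. The work here is to do it within the class of strongly convex tasks, at a depth that matches Theorem 3.4.

## 4 Conclusions

Beyond the convex regime the MAML loss cannot be minimized efficiently, but the best achievable gap has an explicit order. BI-MAML attains it, while MAML and joint training separately do not.

Our bounds are worst-case, concern exact oracles, and are tight up to constants. They match for $TL=O(1)$ and for $TL\gtrsim\log(e+L/\delta)$. We have not determined the optimal gap throughout the intermediate range $1\ll TL\ll\log(L/\delta)$.

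## A Proof of Lemma 3.8

Put $b_i=\nabla f_i(w_\circ)$ and

$$h_i(w)=f_i(w)-f_i(w_\circ)-\langle b_i,w-w_\circ\rangle\ge0 .$$

Then $\mathbb Eb_i=0$, $\mathbb E\|b_i\|^2\le\sigma^2$ and $\mathbb Eh_i=D$. Since $\nabla f_i=b_i+\nabla h_i$, the bound on $s$ follows from (2.1) and Minkowski's inequality.

Fix $i$. Let $w_k=G_i^k(w)$, $q_k=\sqrt{h_i(w_k)}$ and $a=T\|b_i\|\sqrt{L/2}$. One inner step is a gradient step on $h_i$ followed by a translation by $-\alpha b_i$. By the descent property and (2.1), the gradient step multiplies $\sqrt{h_i}$ by a factor in $[1-\alpha L,1]$. The translation changes it by at most $a/N$. Hence

$$rq_0-a\le q_k\le q_0+a\qquad(0\le k\le N).$$

In particular, $r^2q_0^2-2aq_0\le q_N^2\le(q_0+a)^2$.

Put $F_\circ=f(w_\circ)-T\,\mathbb E\|b_i\|^2$. From $w_N=w-Tb_i-\alpha\sum_{k<N}\nabla h_i(w_k)$ we obtain the identity

$$F(w)-F_\circ=\mathbb E\Big[q_N^2-\alpha\sum_{k<N}\langle b_i,\nabla h_i(w_k)\rangle\Big].$$

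By (2.1), the second term in the bracket has modulus at most $2a(q_0+a)$. So the bracket is at least

$$r^2q_0^2-4aq_0-2a^2\ge\tfrac{r^2}{2}q_0^2-10r^{-2}a^2,$$

and at most $q_0^2+4aq_0+3a^2\le3q_0^2+5a^2$. Since $\mathbb Ea^2\le T^2L\sigma^2/2$,

$$\tfrac{r^2}2D(w)-5r^{-2}T^2L\sigma^2\le F(w)-F_\circ\le3D(w)+\tfrac52T^2L\sigma^2 .$$

Taking infima shows that $\inf F-F_\circ$ lies between $-5r^{-2}T^2L\sigma^2$ and $\frac52T^2L\sigma^2$. Subtracting proves the lemma. It also follows that $F$ is coercive and has a minimizer. ∎

## B Proof of Theorem 3.9

Fix a task $i$. Write $w_k=G_i^k(w)$, $w_k'=G_i^k(w')$ and $V_i(w)=\nabla f_i(w_{2N})$. Recall that $r\ge4^{-K}$.

**Lemma B.1.** *If $\|\nabla f_i(w)\|,\|\nabla f_i(w')\|\le\rho$, then*

$$\|\nabla F_i(w)-V_i(w)\|\le2T^2\kappa\rho^2,\tag{B.1}$$

$$\langle V_i(w')-V_i(w),w'-w\rangle\ge\mu r^4\|w'-w\|^2-8r^{-2}T^2\kappa\rho^2\|w'-w\|.\tag{B.2}$$

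*Proof.* The chain rule and (2.2) give

$$\begin{aligned}\nabla F_i(w)&=(I-\alpha\nabla^2f_i(w_0))\cdots(I-\alpha\nabla^2f_i(w_{N-1}))\,\nabla f_i(w_N),\\ V_i(w)&=(I-\alpha H_i[w_{2N-1},w_{2N}])\cdots(I-\alpha H_i[w_N,w_{N+1}])\,\nabla f_i(w_N).\end{aligned}\tag{B.3}$$

The polygonal path $w_0,\dots,w_{2N}$ has length at most $2T\rho$. So any two of the Hessians or secant Hessians in (B.3) differ by at most $2T\kappa\rho$. Now (2.3) gives (B.1).

For (B.2), put $z_k=w_k'-w_k$, $H_k=H_i[w_k,w_k']$, $H=H_{2N}$ and $P=(I-\alpha H)^{2N}$. Then $z_{k+1}=(I-\alpha H_k)z_k$. Between steps $k$ and $2N$, each endpoint of the segment $[w_k,w_k']$ moves by at most $2T\rho$. Hence $\|H_k-H\|\le2T\kappa\rho$, however long the segment is. By (2.3),

$$\|z_{2N}-Pz_0\|\le4T^2\kappa\rho\|z_0\|.$$

Since $\|P^{-1}\|\le r^{-2}$, we can write $z_0=P^{-1}z_{2N}+\xi$ with $\|\xi\|\le4r^{-2}T^2\kappa\rho\|z_0\|$.

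The vector $V_i(w')-V_i(w)$ equals $Hz_{2N}$. It also has norm at most $2\rho$, because gradient norms decrease along orbits. The matrices $H$ and $P$ commute, and $HP^{-1}\succeq\mu I$. Therefore

$$\langle Hz_{2N},z_0\rangle\ge\mu\|z_{2N}\|^2-2\rho\|\xi\|.$$

Finally $\|z_{2N}\|\ge r^2\|z_0\|$, which gives (B.2). ∎

*Proof of Theorem 3.9.* Put $z=w'-w$ and

$$E=F_i(w')-F_i(w)-\langle V_i(w),z\rangle .$$

By (B.1), it suffices to prove $E\ge c\mu\|z\|^2-CT^2\kappa\rho^2\|z\|$. Gradients inside the segment $[w,w']$ may be much larger than $\rho$, so we distinguish two cases using

$$B(x)=f_i(x)-f_i(w_{2N})-\langle V_i(w),x-w_{2N}\rangle .$$

This function is convex and $L$-smooth, and $B(x)\ge\frac\mu2\|x-w_{2N}\|^2$. Moreover,

$$B(w)\le\langle\nabla f_i(w)-V_i(w),w-w_{2N}\rangle\le4T\rho^2 .$$

*Case 1: $B(w')\ge14T\rho^2$.* We have $F_i(w)\le f_i(w)$ by descent, and $F_i(w')\ge f_i(w')-T\rho^2$ by convexity. Thus

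$$E\ge B(w')-B(w)-T\rho^2\ge\tfrac12\big(B(w')+B(w)\big)\ge\tfrac\mu8\|z\|^2 .$$

*Case 2: $B(w')<14T\rho^2$.* By convexity, $B\le14T\rho^2$ on the whole segment. Applying (2.1) to $B$ gives $\|\nabla f_i\|\le\rho_1:=(1+\sqrt{28K})\rho$ there. Lemma B.1, applied to $w$ and $w+\tau z$ with $0<\tau\le1$, yields

$$\langle\nabla F_i(w+\tau z)-V_i(w),z\rangle\ge\mu r^4\tau\|z\|^2-10r^{-2}T^2\kappa\rho_1^2\|z\| .$$

The integral of the left side over $\tau\in[0,1]$ is $E$, and the claim follows. ∎

## C Proof of Theorem 3.4

Constants in this section depend only on $K$. By Lemma 3.8 and (3.1), there is a $C_1$ such that $\bar w$ lies in

$$S=\{w:\operatorname{gap}(w)\le C_1T^2L\sigma^2\}.$$

The same lemma gives $D\le CT^2L\sigma^2$ on $S$, and hence $s\le C\sigma$ on $S$.

Let $w\in S$, and let $w'\in S$ minimize $F$. Average Theorem 3.9 over the tasks, using $\mathbb E\rho^2\le s(w)^2+s(w')^2$ and $T^2\kappa\sigma^2=T\sigma\delta$. This gives

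$$\operatorname{gap}(w)\le(\|\nabla F(w)\|+CT\sigma\delta)\|w'-w\|-c\mu\|w'-w\|^2 .$$

Maximizing the right side over $\|w'-w\|$, we obtain

$$\|\nabla F(w)\|^2\ge c\mu\operatorname{gap}(w)-CT^2\sigma^2\delta^2\qquad(w\in S).\tag{C.1}$$

We also need a local smoothness estimate of the kind used in [4, 8]. The first line of (B.3), together with (2.3) and nonexpansiveness, gives for all $w,w'$

$$\|\nabla F_i(w')-\nabla F_i(w)\|\le\big(L+T\kappa\|\nabla f_i(G_i^N(w))\|\big)\|w'-w\| .\tag{C.2}$$

For $w\in S$, the expectation of the factor in parentheses is at most $C(L+\delta)$.

Let $g$ be $\nabla F(w)$ or $V(w)$, with $w\in S$. By (B.1), $\|g-\nabla F(w)\|\le CT\sigma\delta$. Consider the derivative of the gap along $\dot w=-g$, or the quotient $(F(w-\beta g)-F(w))/\beta$ with $\beta\le c/(L+\delta)$. By (C.2) and (C.1), both are at most

$$\begin{aligned}-\langle\nabla F,g\rangle+\tfrac12\|g\|^2&=\tfrac12\|g-\nabla F\|^2-\tfrac12\|\nabla F\|^2\\&\le-c_2\mu\operatorname{gap}(w)+C_2T^2\sigma^2\delta^2 .\end{aligned}\tag{C.3}$$

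We may assume $c_2\beta\mu\le1$.

For $g=\nabla F$, the first line of (C.3) is nonpositive, so the trajectory stays in $S$. For $g=V$, the second line shows that it stays in $S$ whenever $C_2\delta^2<c_2C_1\mu L$. In either case, Grönwall's inequality or its discrete version gives

$$\operatorname{gap}(w(t))\le C_1T^2L\sigma^2e^{-c_2\mu t}+\frac{C_2}{c_2}\frac{T^2\sigma^2\delta^2}{\mu}.$$

Together with $w(t)\in S$, this proves the theorem. ∎

## D Proof of Theorem 3.5

For a unit vector $u\in\mathbb R^n$, define the cone

$$\mathcal C_u=\{(x,y):y\ne0,\ \langle y,u\rangle\ge\|y\|/2\}.$$

**Lemma D.1.** *Suppose we have a reference pair of tasks and, for each unit vector $u$, a pair that satisfies Assumptions 3.1–3.3. Suppose that at every $w\notin\mathcal C_u$, pair $u$ has the same germs as the reference pair and $\operatorname{gap}(w)\ge\Delta$. Then $\Delta$ is unattainable.*

*Proof.* Fix the algorithm's random seed and run it on the reference pair. Draw $u$ uniformly from the sphere. For a fixed unit vector $a$, the cap $\{u:\langle a,u\rangle\ge1/2\}$ has probability at most $e^{-n/8}$ [1, Lemma 2.2]. So with probability at least $1-2e^{-n/16}$, neither the queries nor the output lie in $\mathcal C_u$. On that event the run on pair $u$ is identical, and its output has gap at least $\Delta$. Averaging over the seed gives a single $u$ with the required property. ∎

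*Proof of Lemma 3.10.* Let $w_k$ be the inner orbit of $w$ under task $\pm$. Put

$$z_k=w_k\mp\ell e_x,\qquad\bar z_k=w\mp\ell(1-k/N)e_x,\qquad\xi_k=z_k-\bar z_k .$$

Then $\xi_0=0$ and $\xi_{k+1}=\xi_k-\alpha\nabla h(z_k)$. Let $\Gamma=\|\nabla h(w)\|+\lambda'\ell$, which bounds $\|\nabla h(\bar z_k)\|$. A gradient step on $h$ is nonexpansive, so $\|\xi_{k+1}\|\le\|\xi_k\|+\alpha\Gamma$. Thus $\|\xi_k\|\le T\Gamma$ for $k\le N$.

Since $w_N=w+\xi_N\pm\ell e_x$ and $\xi_N=-\alpha\sum_{k<N}\nabla h(z_k)$, we have

$$F_\pm(w)=h(w+\xi_N)\mp vx-v\ell\pm\frac\ell N\sum_{k<N}\partial_xh(z_k).$$

Taylor's theorem gives

$$|h(w+\xi_N)-h(w)|\le T\Gamma\|\nabla h(w)\|+\tfrac12\lambda'T^2\Gamma^2,$$

$$\big|\partial_xh(z_k)-\partial_xh(w)\pm\ell(1-k/N)\partial_x^2h(w)\big|\le\lambda'T\Gamma+\tfrac12\kappa'\ell^2 .$$

Average over the two tasks. The terms $\mp vx$ and $\pm\ell\,\partial_xh(w)$ cancel, and $\frac1N\sum_{k<N}(1-k/N)=\theta$. The total error is at most $\frac32T\Gamma^2+\frac12\kappa'\ell^3$. Finally, $\Gamma^2\le4\lambda'h(w)+2\lambda'^2\ell^2$ by (2.1). ∎

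**Lemma D.2.** *There are absolute constants $A\ge1$ and $\gamma\in(0,1]$ with the following property. For every $n$ there are smooth convex functions $\Psi_0\ge0$ and $\Psi_u\ge0$, indexed by unit vectors $u$, whose second and third derivatives are bounded by $A$, such that:*

*(i) $\Psi_u-\Psi_0$ is supported in the closed ball of radius $1/2$ around $(0,u)$;*

*(ii) $\Psi_u(0,u)=0$ and $\partial_x^2\Psi_u(0,u)=62+2\gamma$;*

*(iii) $\partial_x^2\Psi_0\le62+\gamma+A\Psi_0$ everywhere.*

*Proof.* Let $Q(x,y)=x^2(30+\|y\|^2)$. For $\|y\|\le2$, its second derivative in the direction $(a,b)$ is

$$\begin{aligned}2a^2(30+\|y\|^2)+8xa\langle y,b\rangle+2x^2\|b\|^2&\ge(60-14\|y\|^2)a^2+x^2\|b\|^2\\&\ge4a^2+x^2\|b\|^2.\end{aligned}\tag{D.1}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Fix a smooth $\psi$ that vanishes on $(-\infty,1]$, with $\psi''>0$ on $(1,\infty)$ and $\psi''=1$ on $[2,\infty)$. Define

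$$\begin{aligned}\Psi_0(w)&=\chi(\|w\|)Q(w)+A_1\psi(\|w\|),\\ \Psi_u(w)&=\Psi_0(w)+\gamma x^2\chi\big(6\|w-(0,u)\|\big).\end{aligned}$$

On $\|w\|\le3$ these are fixed smooth functions of $x$, $\|y\|^2$ and $\langle y,u\rangle$. On $\|w\|\ge3$ they are a fixed quadratic polynomial in $\|w\|$. Their second and third derivatives are therefore bounded independently of $n$.

The Hessian of $\psi(\|w\|)$ has eigenvalues $\psi''(\|w\|)$ and $\psi'(\|w\|)/\|w\|$. These are nonnegative, and they are at least $\min\{1,\psi'(2)/3\}$ on the shell $2\le\|w\|\le3$. So a large absolute $A_1$ makes $\nabla^2\Psi_0\succeq0$ on the shell. Inside the shell this follows from (D.1), and outside it only the radial term remains.

The second derivative of $x^2\chi(6\|w-(0,u)\|)$ in the direction $(a,b)$ has modulus at most $A_2\big(a^2+x^2(a^2+\|b\|^2)\big)$ for an absolute $A_2\ge1$. On its support, $|x|\le1/2$ and $\|w\|\le3/2$. By (D.1), $\Psi_u$ is convex for $\gamma=1/A_2$. Properties (i) and (ii) follow from the definition.

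For (iii), note that $\Psi_0$ and $\partial_x^2\Psi_0$ are continuous functions of $(x,\|y\|)$ that do not depend on $n$. The function $\Psi_0$ is coercive. It vanishes exactly on $\{x=0,\|y\|\le1\}$, where $\partial_x^2\Psi_0\le62$. Hence $\Psi_0$ is bounded below by a positive absolute constant on the closed set $\{\partial_x^2\Psi_0\ge62+\gamma\}$. Since $\partial_x^2\Psi_0$ is bounded, (iii) holds for $A$ large enough. ∎

*Proof of Theorem 3.5.* Let $\eta>0$ be a small constant depending only on $A$ and $\gamma$. Assume $\Lambda\ge4\mu/(\gamma\eta^3)$, and set

$$v=\frac\sigma2,\qquad\ell=Tv,\qquad\lambda=\eta\Lambda,\qquad R=\ell\sqrt{\frac{\gamma\lambda}{4\mu}} .$$

Then $\mu\le\lambda$, $T\lambda\le\eta$ and $\ell/R\le\eta$. Pair $u$ consists of the tasks of Lemma 3.10 built from

$$h(w)=\lambda R^2\Psi_u(w/R)+\tfrac\mu2\|w\|^2 .$$

The reference pair uses $\Psi_0$. The ball in (i) lies in $\mathcal C_u$, and this cone is invariant under dilations and under translations in $x$. So the two pairs have the same germs outside $\mathcal C_u$.

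*The assumptions hold.* The function $h$ is $\mu$-strongly convex and $\lambda'$-smooth with $\lambda'=2A\lambda$. For small $\eta$ we have $\lambda'\le L$ and $T\lambda'\le1$. Since $\lambda\mu\le\eta\delta^2$ and $\delta/\ell=2\kappa$, its Hessian has Lipschitz constant

$$\kappa'=\frac{A\lambda}R=\frac{2A}{\ell}\sqrt{\frac{\lambda\mu}\gamma}\le4A\sqrt{\eta/\gamma}\;\kappa\le\kappa .$$

Also $\|\nabla f_\pm-\nabla f\|=\frac12\|\nabla f_+-\nabla f_-\|\le v+\lambda'\ell\le\sigma$.

*The gap outside the cone.* For small $\eta$, the error in Lemma 3.10 is at most

$$12A\eta\,h+(12A^2+A)\eta\,\lambda\ell^2\le\tfrac12h+\tfrac1{16}\gamma\lambda\ell^2 .$$

Put $F_\flat=-v\ell-\theta\ell^2\big(\mu+(62+\gamma)\lambda\big)$. At the point $(0,Ru)$ we have $h=\mu R^2/2=\gamma\lambda\ell^2/8$. By (ii) and $\theta\ge1/2$,

$$F(0,Ru)\le F_\flat+\big(-\tfrac12+\tfrac3{16}+\tfrac1{16}\big)\gamma\lambda\ell^2=F_\flat-\tfrac14\gamma\lambda\ell^2 .$$

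For $w\notin\mathcal C_u$, properties (i) and (iii) give

$$F(w)\ge F_\flat+\lambda\big(\tfrac12R^2-A\ell^2\big)\Psi_0(w/R)-\tfrac1{16}\gamma\lambda\ell^2\ge F_\flat-\tfrac1{16}\gamma\lambda\ell^2 .$$

So outside $\mathcal C_u$ the gap is at least $\frac3{16}\gamma\lambda\ell^2=\frac{3\gamma\eta}{64}T^2\sigma^2\Lambda$. Lemma D.1 completes the proof. ∎

## E Proof of Theorem 3.6

**(a)** By (B.3) and (2.2), $\nabla F_i(w)$ is obtained from $\nabla f_i(w)$ by applying $2N$ contractions, each within $\alpha L$ of the identity. So $\|\nabla F_i-\nabla f_i\|\le2TL\|\nabla f_i\|$ by (2.3). At a critical point of $F$ this gives $\|\nabla f\|\le2TL(\|\nabla f\|+\sigma)$, and therefore $\|\nabla f\|\le4TL\sigma\le\sigma$.

Hence $D\le8T^2L^2\sigma^2/\mu$ there, and Lemma 3.8 bounds the gap by $CT^2\sigma^2L^2/\mu$.

We also have $s\le2\sigma$ at every critical point, including the global minimizer. So the derivation of (C.1) applies, and it bounds the gap by $CT^2\sigma^2\delta^2/\mu$.

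**(b)** Put

$$v=\frac\sigma2,\qquad\ell=Tv,\qquad\lambda=\frac{\min\{L,\delta\}}2,\qquad a=\frac{\lambda\ell}{64\mu},\qquad x_0=a+\ell .$$

We may assume $\lambda>96\mu$. Let $\phi$ vanish on $(-\infty,a]$ and satisfy $\phi''(x)=\lambda(1-|x-x_0|/\ell)_+$. Take the equally likely tasks

$$f_\pm(x)=\tfrac\mu2x^2\pm vx+\phi(\pm x).$$

Their second derivatives lie in $[\mu,2\lambda]\subset[\mu,L]$ and have Lipschitz constant $\lambda/\ell\le\kappa$. Also $\frac12|f_+'-f_-'|\le v+\lambda\ell/2\le\sigma$. Both $f$ and $F$ are even, and $w_\circ=0$.

We claim that $F'(x_0)<0$. On $[0,a+2\ell]$ we have $v\le f_+'\le2v$. So the orbit $x_k$ of $x_0$ under task $+$ decreases, with steps between $\ell/N$ and $2\ell/N$ while it is nonnegative. It follows that $x_N\le a$, and that $\phi''(x_k)\ge\lambda/2$ for all $k\le N/4$. By (B.3),

$$F_+'(x_0)\le e^{-T\lambda/8}(v+\mu a)\le v+\mu a-\lambda\ell/16 .$$

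The orbit of $x_0$ under task $-$ stays positive, and $f_-$ is quadratic there. Thus

$$F_-'(x_0)=(1-\alpha\mu)^{2N}(\mu x_0-v)\le\mu x_0-v+2\mu\ell .$$

Adding the two bounds gives $2F'(x_0)\le(3\mu-\lambda/32)\ell<0$. So the MAML ODE cannot leave $[x_0,\infty)$, and by symmetry it cannot leave $(-\infty,-x_0]$.

For the discrete algorithm, we check that $F'$ is $(L+\delta)$-Lipschitz. If the inner orbit of $x$ under task $+$ misses $[a,a+2\ell]$, then $F_+$ is quadratic near $x$ with curvature at most $\mu$. Otherwise $|f_+'(G_+^N(x))|\le2v=\sigma$, and (C.2) applies. Task $-$ is symmetric. Hence $x\mapsto x-\beta F'(x)$ is nondecreasing, and it preserves both half-lines.

On these half-lines $D\ge\mu a^2/2$. Lemma 3.8, applied with smoothness constant $2\lambda$, gives

$$\operatorname{gap}\ge cT^2\sigma^2\lambda^2/\mu-CT^2\sigma^2\lambda .$$

This proves (b) once $\lambda/\mu$ exceeds an absolute constant.

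**(c)** Keep $v$ and $\ell$ as in (b). Let $\phi(0)=\phi'(0)=0$. Let $\phi''$ equal $L/2$ on $|x|\le v/L$, decrease linearly to zero at $|x|=2v/L$, and vanish beyond. Take

$$f_+(x)=\tfrac\mu2x^2+vx+\phi(x),\qquad f_-(x)=\tfrac\mu2x^2-vx .$$

The assumptions hold because $\mu+L/2\le L$, $|\phi'|\le v$ and $L^2/(2v)\le\kappa$. Again $w_\circ=0$.

Inner orbits that start in $[-\ell,\ell]$ stay in $|x|\le3\ell<v/L$. So $F$ is quadratic on $[-\ell,\ell]$, with $F''\le L$ and

$$F'(0)=-\frac v2\Big[(1-\alpha\mu)^{2N}-\big(1-\alpha\mu-\tfrac{\alpha L}2\big)^{2N}\Big]\le-\frac v2\,TL(1-2TL)\le-\frac{L\ell}4 .$$

Therefore $F(0)-F(\ell/4)\ge L\ell^2/32=T^2L\sigma^2/128$. ∎

## F Proof of Theorem 3.7

**Upper bound.** The gap decreases along the MAML ODE, so it suffices to bound $\operatorname{gap}(\bar w)$.

Given any $w$, let $z_k$ be gradient descent on $f$ from $w$ with step $\alpha$. Nonexpansiveness gives

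$$\|G_i^N(w)-z_N\|\le\alpha\sum_{k<N}\|\nabla f_i(z_k)-\nabla f(z_k)\| .$$

By Assumption 3.3, the root mean square of the right side is at most $T\sigma$. With $b_i=\nabla f_i(w_\circ)$, convexity and $\mathbb Eb_i=0$ yield

$$F(w)\ge f(w_\circ)+\mathbb E\langle b_i,G_i^N(w)-z_N\rangle\ge f(w_\circ)-T\sigma^2 .$$

By (3.1), $F(\bar w)\le f(\bar w)\le f(w_\circ)+T\sigma^2$. So $\operatorname{gap}(\bar w)\le2T\sigma^2$. This suffices when $T\mu\le1$, because then $(1-\alpha\mu)^{2N}\ge1/16$.

When $T\mu>1$, we use strong convexity, (2.2) and $s(\bar w)\le(1+\sqrt2)\sigma$:

$$\operatorname{gap}(\bar w)\le\mathbb E[F_i(\bar w)-\min f_i]\le(1-\alpha\mu)^{2N}\frac{s(\bar w)^2}{2\mu}\le3\Delta_{\rm long}.$$

**Lower bound.** We place a weak perturbation far from the origin. An orbit that starts beyond it is pushed toward its own task's minimizer, and the long inner loop erases the cost of the distant start.

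*Construction.* Put

$$v=\frac\sigma2,\qquad\nu=\mu+\frac1T,\qquad q=1-\alpha\nu,\qquad R=\max\Big\{T\sigma,\sqrt{\sigma/\kappa}\Big\}.$$

By hypothesis we may assume $\nu\le L/32$. Then $TL\ge32$ and $N\ge64$.

Fix smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$. Let $\chi_1$ be $0$ on $(-\infty,0.6]$ and $1$ on $[0.7,\infty)$. Let $\chi_2$ be $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Writing $\zeta=\langle y,u\rangle$, define

$$\Phi_u(w)=x\,\chi_1(\zeta/\|w\|)\,\chi_2(\zeta).$$

The product of the first two factors is homogeneous of degree one and smooth away from the origin. The support of $\Phi_u$ lies in $\mathcal C_u\cap\{\|w\|\ge1\}$, and on it $\chi_2(\zeta)=1$ once $\|w\|\ge4$. So the first three derivatives of $\Phi_u$ are bounded by an absolute constant $A\ge4$. Take

$$\phi_u(w)=\frac{vR}A\Phi_u(w/R),\qquad f_\pm(w)=\frac\nu2x^2+\frac L4\|y\|^2\mp\big(vx+\phi_u(w)\big).$$

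The first three derivatives of $\phi_u$ are bounded by $v$, $v/R\le1/T$ and $v/R^2\le\kappa$, respectively. Hence Assumptions 3.1–3.3 hold. The reference pair omits $\phi_u$.

*Points outside the cone.* An inner step of the reference pair multiplies $y$ by a positive number. So an orbit that starts outside $\mathcal C_u$ never meets the support of $\phi_u$. The reference MAML loss is a convex even quadratic, minimized at the origin. Therefore

$$F(w)\ge F_\flat:=\frac{(q^{2N}-1)v^2}{2\nu}\qquad(w\notin\mathcal C_u).\tag{F.1}$$

*A better point inside the cone.* Let $m=\lfloor1/(2\alpha\nu)\rfloor\le N/2$ and $\zeta_0=2R(1-\alpha L/2)^{-m}$. Start at $(0,\zeta_0u)$. Since $f_-(x,y)=f_+(-x,y)$, it suffices to follow task $+$.

Near any point $(x,\zeta u)$ with $|x|\le R$ and $\zeta\ge0$, we have $\phi_u=\frac vAx\,\chi_2(\zeta/R)$. By induction the orbit has the form $(x_k,\zeta_ku)$, with

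$$x_{k+1}=qx_k+\alpha v\big(1+\chi_2(\zeta_k/R)/A\big),\qquad0\le x_k\le2v/\nu\le R .$$

The force $\partial_\zeta\phi_u$ vanishes unless $R<\zeta<2R$, and its modulus is at most $v\le LR/4$. It follows that $0<\zeta_{k+1}\le(1-\alpha L/4)\zeta_k$ for all $k$, and that $\zeta_m=2R$. Consequently:

- $\chi_2(\zeta_k/R)=1$ for $k\le m$;
- $\chi_2(\zeta_k/R)=0$ for $k\ge m+4/(\alpha L)$;
- $\zeta_N\le2Re^{-TL/8}<R$.

Solving the recursion for $x_k$ gives

$$v-\nu x_N=q^Nv\,(1-\Sigma/A),\qquad\Sigma=\alpha\nu\sum_{k<N}q^{-k-1}\chi_2(\zeta_k/R).$$

We have $\Sigma\ge\alpha\nu(m+1)\ge1/2$. Only the first $m'\le m+4/(\alpha L)+1$ terms can be nonzero, and $\alpha\nu m'\le1$. So $\Sigma\le q^{-m'}\le4\le A$, and hence $(1-\Sigma/A)^2\le1-1/(2A)$. The perturbation vanishes at the final point, so

$$\begin{aligned}F(0,\zeta_0u)&=\frac{(v-\nu x_N)^2-v^2}{2\nu}+\frac L4\zeta_N^2\\&\le F_\flat-\Delta_1+LR^2e^{-TL/4},\qquad\text{where }\Delta_1=\frac{q^{2N}\sigma^2}{16A\nu}.\end{aligned}\tag{F.2}$$

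*Comparison.* Since $q^{2N}\ge16^{-T\nu}$ and $\nu\le L/32$,

$$\Delta_1\ge\frac{T\sigma^2}{16A}e^{-4T\nu}\ge\frac{T\sigma^2}{16A}e^{-TL/8}.$$

On the other hand, $LR^2\le T\sigma^2(TL+L/\delta)$. So the last term of (F.2) is at most $\Delta_1/2$ when $TL\ge C\log(e+L/\delta)$. By (F.1), every point outside $\mathcal C_u$ then has gap at least $\Delta_1/2$.

Finally, $q\ge(1-\alpha\mu)(1-2/N)$, $(1-2/N)^{2N}\ge4^{-4}$ and $1/\nu\ge\frac12\min\{T,1/\mu\}$. Thus $\Delta_1\ge c\Delta_{\rm long}$, and Lemma D.1 completes the proof. ∎
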